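# Near-Optimal Continual Federated Learning under Uncorrelated Drift and Arbitrary Information Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual Federated Learning (CFL) models clients whose data change from round to round. The convergence theorem of Guo, Lin and Tang for this model asks little of the dependence between rounds, but it assumes that past objectives are remembered without information loss. We remove that assumption and determine the optimal dependence on drift and noise when the drifts are merely uncorrelated. Our algorithm, CFL-Tree, stores logarithmically many gradient sums and lets their weights fade slowly with age. For strongly convex objectives with condition number $\kappa$, it needs $\tilde O(\kappa+\kappa\zeta^2/(\mu N\varepsilon))$ rounds, where $N$ is the number of clients and $\zeta^2$ is the variance of drift and noise. The second term is necessary even with perfect memory. Constant-step FedAvg is worse by a factor $\sqrt\kappa$. For general convex objectives, the optimal number of rounds grows as $\varepsilon^{-3}$ up to logarithms, while FedAvg needs $\Omega(\varepsilon^{-7/2})$.

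## 1. Introduction

In Federated Learning (FL), a server trains a model on data held by its clients. Both the clients and their data may change during training. Guo et al. (2021a) describe such changes by a client drift and a round drift. Their algorithm, CFL-R, replaces every past objective by a second-order Taylor surrogate. Their main result (Theorems 4.1 and 4.2) gives convergence rates when these surrogates have zero information loss, which forces the past objectives to be quadratic.

Exact memory matters in this model because the round drifts are only required to be uncorrelated. Uncorrelated drifts cancel at every fixed point, so a learner who remembers all objectives can average them. A learner who forgets must evaluate each objective at a point computed from earlier data. There the drift need not have mean zero, and the usual analysis of stochastic gradient descent (SGD) does not apply.

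We show that this difficulty does slow down FedAvg, and that a small change to the server update removes it.

**Contribution.** In this paper we

- prove convergence for all smooth convex objectives under uncorrelated drift, with no condition on information loss and no error floor (Theorem 4.1);
- obtain the rate $\tilde O(T^{-2})$ with nonzero information loss, when the goal is the average of the realized objectives (Theorem 4.2);
- show that the drift and noise term of Theorem 4.1 is optimal up to logarithms, even against algorithms with perfect memory (Theorem 4.3);
- prove that constant-step FedAvg is polynomially slower, for any number of local steps (Theorem 4.4).

Our lower bound also shows that the dependence on round drift stated by Guo et al. (2021a) cannot hold for the expected objective. For that objective, Theorem 4.1 therefore corrects their rate as well as weakening their hypothesis. Section 4.3 gives the comparison.

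## 2. Related Work

The closest work is Guo et al. (2021a), which builds on the Taylor viewpoint of Yin et al. (2020). Its extended version (Guo et al., 2021b) allows bounded information loss. The main theorem there assumes conditionally centered drift and converges only up to an error floor. Later analyses treat task sequences (Xu & Li, 2026), online regret (Sahu et al., 2026) and generalization on Markovian streams (Kavian et al., 2026). For independent data, minibatch SGD is unaffected by fixed client drift (Woodworth et al., 2020), and accumulated Taylor surrogates are known as renewable estimation (Luo & Song, 2020).

For dependent data, one approach uses mixing to restore approximate unbiasedness (Dorfman & Levy, 2022; Beznosikov et al., 2023). Uncorrelated drift need not mix. A second approach controls partial sums of the noise (Wang & Ji, 2022; Koloskova et al., 2023; Even, 2023). Even's analysis is the nearest to ours, since it uses only sums of gradients at the optimum. Its bound on the squared distance exceeds the statistical rate by a factor $L/\mu$. We reduce this factor to a squared logarithm.

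Our dyadic argument comes from the Rademacher–Menshov theorem on orthogonal series (Rademacher, 1922; Menchoff, 1923). Binary trees of partial sums are used in differential privacy (Dwork et al., 2010; Kairouz et al., 2021), and memories with many time scales appear in Benna & Fusi (2016). We also use restarts (Hazan & Kale, 2014) and preconditioning by a local Hessian (Zhang & Xiao, 2015). To our knowledge, the fading weights and the resulting inequality (Lemma B.1) are new.

## 3. Continual Federated Learning Framework

### 3.1. Scenarios and formulation

In round $t\ge1$, client $i\in[N]$ holds a random objective $f_{t,i}:\mathbb R^d\to\mathbb R$, which is unavailable afterwards. In scenario **S1**, every round has new clients. In scenario **S2**, the same clients take part in every round and their data evolve.

Write $f_t=\frac1N\sum_i f_{t,i}$. The global objective is $f=\mathbb E f_t$, the same for all $t$. It has a minimizer $\omega^\star$ with value $f^\star$, and $\|\omega_0-\omega^\star\|\le F$.

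Equation (2) of Guo et al. (2021a) identifies $f$ with the realized average
$$\bar f_T=\frac1T\sum_{t\le T}f_t .$$
These two functions differ, and we treat both.

### 3.2. Distribution drift

We decompose
$$\nabla f_{t,i}(\omega)=\nabla f(\omega)+\delta_{t,i}(\omega)+\xi_{t,i}(\omega),$$
with client drift $\delta$ and round drift $\xi$. In S2 we have $\delta_{t,i}=\delta_i$ and $\sum_i\delta_i=0$, because $f$ averages over the participating clients.

### 3.3. Assumptions

**Assumption 1 (Smoothness and convexity).** Each $f_{t,i}$ is $C^2$, with $\mu I\preceq\nabla^2f_{t,i}\preceq LI$ and $\mu\ge0$.

**Assumption 2 (Gradient noise).** A client computes $K$ stochastic gradients per round. Given all objectives and all previously drawn noise, each noise vector $\nu$ has mean zero and second moment at most $\sigma^2$.

**Assumption 3 (Bounded, uncorrelated drift).** For every deterministic $\omega$, the vectors $\xi_{t,i}(\omega)$, together with the $\delta_{t,i}(\omega)$ in S1, have mean zero. Any two of them have zero expected inner product, and
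$$\mathbb E\|\delta_{t,i}(\omega)\|^2\le G^2+B^2\|\nabla f(\omega)\|^2,\qquad \mathbb E\|\xi_{t,i}(\omega)\|^2\le D^2+A^2\|\nabla f(\omega)\|^2 .$$

**Assumption 4 (Hessian dissimilarity).** All local Hessians, at all points, lie in a deterministic set $\mathcal H$ of diameter at most $\tau$ in operator norm.

Assumption 4 always holds with $\tau=L-\mu$, so it is no restriction. We take $\tau\le L-\mu$ and let $\mathcal H$ be a closed convex subset of $\{H:\mu I\preceq H\preceq LI\}$. It then contains the Hessians of $f$ too.

The orthogonality in Assumption 3 is what Guo et al. (2021a) use in their Lemma 3.5. We do not need the independence of client drifts in their Assumption 6.

To treat both scenarios together, set
$$(\zeta^2,\beta^2)=\begin{cases}(G^2+D^2+\sigma^2/K,\ \ A^2+B^2)&\text{in S1},\\ (D^2+\sigma^2/K,\ \ A^2)&\text{in S2}.\end{cases}$$
Let $\bar\nu_t$ be the average gradient noise of round $t$. Expanding the square shows that, for every deterministic point $u$ and every interval $I$ of rounds,
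$$\mathbb E\Big\|\sum_{t\in I}\big(\nabla f_t(u)-\nabla f(u)+\bar\nu_t\big)\Big\|^2\le S^2|I|,\qquad S^2=\frac{\zeta^2+\beta^2\|\nabla f(u)\|^2}{N}.\tag{1}$$

## 4. Theoretical results

Table 1 summarizes the results. CFL-Tree is Algorithm 1 in Section 5. Below, $c$ and $C$ denote positive absolute constants, and $\tilde O$ hides only logarithmic factors.

**Table 1.** Leading drift terms in the number of rounds needed for $\mathbb E f(\hat\omega)-f^\star\le\varepsilon$, with $\sigma=0$. Here $\kappa=1+2\tau/\mu$ and $\kappa_\varepsilon=1+2\tau F^2/\varepsilon$.

| Result | Strongly convex | General convex |
|---|---|---|
| CFL-R in S2, zero information loss, as stated† | $\frac{G^2}{\mu\varepsilon}+\frac{D}{\sqrt{\mu\varepsilon}}$ | $\frac{G^2F^2}{\varepsilon^2}+\frac{DF}{\varepsilon}$ |
| CFL-R in S1, zero information loss, as stated† | $\frac{G+D}{\sqrt{\mu\varepsilon}}$ | $\frac{(G+D)F}{\varepsilon}$ |
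| FedAvg, lower bound | $\kappa^{3/2}\frac{D^2}{\mu N\varepsilon}$ | $\kappa_\varepsilon^{3/2}\frac{D^2F^2}{N\varepsilon^2}$ |
| **CFL-Tree** | $\kappa\frac{\zeta^2}{\mu N\varepsilon}$ | $\kappa_\varepsilon\frac{\zeta^2F^2}{N\varepsilon^2}$ |
| Any algorithm, lower bound | $\kappa\frac{\zeta^2}{\mu N\varepsilon}$ | $\kappa_\varepsilon\frac{\zeta^2F^2}{N\varepsilon^2}$ |

† Not attainable for $f$; see Section 4.3.

### 4.1. Convergence rate of CFL-Tree

**Theorem 4.1 (Convergence rate under S1 and S2).** *Let Assumptions 1–4 hold.*

*(a) Suppose $\mu>0$. Put $\kappa=1+2\tau/\mu\le2L/\mu$, $\ell=\log_2(128\kappa)$ and*
$$\Phi_T=\frac{2LF^2}{\kappa}e^{-T/(256\kappa)}+\frac{2^{11}\ell^2\zeta^2}{\mu NT}.$$
*After $T\ge128\kappa$ rounds, CFL-Tree returns $\hat\omega$ with*
$$\mathbb E\|\hat\omega-\omega^\star\|^2\le\frac{\Phi_T}{\mu},\qquad \mathbb Ef(\hat\omega)-f^\star\le\frac{\kappa\Phi_T}{2}.$$
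*In particular, it reaches expected error $\varepsilon$ in*
$$T=\tilde O\Big(\kappa+\frac{\kappa\zeta^2}{\mu N\varepsilon}\Big).$$

*(b) For general convex objectives, it reaches expected error $\varepsilon$ in*
$$T=\tilde O\Big(\Big(1+\frac{\tau F^2}{\varepsilon}\Big)\Big(1+\frac{\beta^2}{N}+\frac{\zeta^2F^2}{N\varepsilon^2}\Big)\Big).$$

*(c) Suppose also that $\nabla f_t$ has conditional mean $\nabla f$ given the earlier rounds. Then the same algorithm achieves, in the two cases respectively,*
$$T=\tilde O\Big(\kappa+\frac{\zeta^2}{\mu N\varepsilon}\Big),\qquad T=\tilde O\Big(1+\frac{\tau F^2}{\varepsilon}+\frac{\beta^2}{N}+\frac{\zeta^2F^2}{N\varepsilon^2}\Big).$$

By part (a), uncorrelated drift allows $\omega^\star$ to be located as accurately as independent drift does, up to the factor $\ell^2$.

We next turn to the realized average. Suppose that clients upload exact gradients and Hessians, as in CFL-R, at the point $\omega_t$ broadcast by CFL-Tree in round $t$. Let $\tilde\omega_T$ minimize the average of the resulting Taylor surrogates, and let $\bar\omega_T$ minimize $\bar f_T$.

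**Theorem 4.2 (Convergence rate for the realized objective).** *Let Assumptions 1–4 hold with $\mu>0$ and $\sigma=0$, and let the local Hessians be $Q$-Lipschitz. For every $T\ge1$,*
$$\mathbb E\|\tilde\omega_T-\bar\omega_T\|\le\Gamma_T:=\frac{CQ}{\mu T}\Big(\frac{LF^2}{\mu}+\frac{\ell^2\zeta^2\log(2T)}{\mu^2N}\Big).$$
*Hence $\bar f_T(\tilde\omega_T)-\min\bar f_T\le50L\Gamma_T^2=\tilde O(T^{-2})$ with probability at least $0.9$.*

Zero information loss corresponds to $Q=0$, where this error vanishes. Both theorems are proved in Appendix B.

### 4.2. Lower bounds

The first lower bound covers every randomized algorithm that is given all Hessians and $K$ stochastic gradients of each local objective. The gradients may be requested at any points and in any order. The hard objectives are quadratic, so when $\sigma=0$ such an algorithm knows them exactly.

**Theorem 4.3 (Lower bound for all algorithms).** *Fix either scenario, $N,K,T,F$, and the constants of Assumptions 1–4, with $\mu>0$ and $A>0$. For every algorithm there is a quadratic instance in dimension $O(NT(1+A^{-2}))$ on which*
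$$\mathbb Ef(\hat\omega)-f^\star\ge c\min\Big\{\mu F^2,\ \frac{\kappa\zeta^2}{\mu NT}\Big\}.$$

The constant $A$ may be arbitrarily small. Remark C.1 shows that the factor $\kappa$ can also arise for pairwise independent objectives.

**Theorem 4.4 (Lower bound for FedAvg).** *Let $\tau\ge39\mu>0$ and $A>0$. Run FedAvg with $K$ local steps and constant step sizes satisfying $\eta_g\ge1$ and $K\eta_l\eta_g\le1/L$. Let $\hat\omega$ be any average of the server iterates with nondecreasing weights, such as the last iterate. In either scenario there is a quadratic instance, without client drift or gradient noise, on which*
$$f(\hat\omega)-f^\star\ge c\min\Big\{\mu F^2,\ \frac{\kappa^{3/2}D^2}{\mu NT}\Big\}.$$

The proofs are in Appendix C.

**Remark 4.5.** The strongly convex lower bounds in Table 1 follow for $\varepsilon\le c\mu F^2$. For general convex objectives and $\varepsilon\le c\tau F^2$, apply the theorems with modulus $C\varepsilon/F^2$ and dissimilarity $\tau/2$. This gives the remaining lower bounds. Thus Theorem 4.1(a,b) is optimal up to logarithms for all sufficiently small $\varepsilon$, provided $\zeta,\tau,A>0$.

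### 4.3. Connection with prior work

**The rates stated for CFL-R.** Take $G=\sigma=0$ and $D>0$. Theorems 4.1 and 4.2 of Guo et al. (2021a) then give $\tilde O(\varepsilon^{-1/2})$ rounds for strongly convex objectives. Our Theorem 4.3 requires $\Omega(\varepsilon^{-1})$ rounds on instances with zero information loss. Independence does not resolve the conflict. With $\tau=0$, the same proof works in $\mathbb R^2$ with independent objectives, and is the classical bound for a Gaussian mean.

The exponent $1/2$ is therefore impossible for $f$. It is possible for $\bar f_T$, and Theorem 4.2 attains it beyond quadratics.

Theorem 4.1(a) also improves two other terms of their rate. Their optimization term $(1+A^2+B^2)L/\mu$ becomes $1+2\tau/\mu$. In S2, their leading term $G^2/(\mu\varepsilon)$ disappears.

**The comparison with FedAvg.** Guo et al. (2021a) argue that memory helps by comparing two upper bounds. Theorems 4.1 and 4.4 prove a separation, and Theorem 4.4 covers the step sizes and averaging weights in their analysis. Under independence, Theorem 4.1(c) recovers the known statistical rate of minibatch SGD up to logarithms.

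**Correlated drift.** The proof of Theorem 4.1(a) uses the drift only through (1) at $u=\omega^\star$, so any valid $S^2$ may replace $\zeta^2/N$. For example, let $f_t$ follow a stationary Markov chain with mixing time $t_{\rm mix}$, with $\sigma=0$ and $\|\nabla f_t(\omega^\star)\|\le\sigma_\star$. Summing the covariances gives $S^2=O(t_{\rm mix}\sigma_\star^2)$. The noise term in the squared distance is then $O(\ell^2t_{\rm mix}\sigma_\star^2/(\mu^2T))$. The corresponding term for SGD in Even (2023) is $\tilde O(Lt_{\rm mix}\sigma_\star^2/(\mu^3T))$.

## 5. Implementation of CFL-Tree

Set $\lambda=0$ in the strongly convex case and $\lambda=\varepsilon/F^2$ in the general convex case. Let
$$m=\mu+\lambda,\qquad\kappa=1+2\tau/m,\qquad P=H_0+(\lambda+\tau)I .$$
Here $H_0\in\mathcal H$ is one Hessian uploaded in the first round. If $\tau=L-\mu$, we may take $H_0=\mu I$, and then no Hessian is needed.

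Let $n=2^J$ satisfy $32\kappa\le n<64\kappa$. A *dyadic interval of level $j$* is a subset $\{(a-1)2^j+1,\dots,a2^j\}$ of $[n]$. Let $\mathcal B(s)$ be the partition of $\{1,\dots,s-1\}$ into maximal dyadic intervals. For any sequence of vectors, write $g_I=\sum_{s\in I}g_s$. The weights are
$$p_j=2-\frac{j+1}{J},\qquad j=0,\dots,J-1 .$$

**Algorithm 1 (CFL-Tree).** The parameter $k_0$ equals $\lfloor T/(2n)\rfloor$ in Theorem 4.1 and $1$ in Theorem 4.2. Start from $x_1=\omega_0$. In epoch $k=1,2,\dots$, put $b_k=2^{\max\{0,k-k_0\}}$ and do the following.

1. For $s=1,\dots,n$:
   - Broadcast
   $$x_s=x_1-\frac14P^{-1}\sum_{I\in\mathcal B(s)}p_{\operatorname{level}(I)}\,g_I.\tag{2}$$
   - During the next $b_k$ rounds, every client uploads the mean of its $K$ stochastic gradients at $x_s$.
   - Let $g_s$ be the mean of these uploads plus $\lambda(x_s-\omega_0)$.
2. Use $\frac1n\sum_sx_s$ as the point $x_1$ of the next epoch.

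After $T$ rounds, return the average of the last completed epoch.

The sums $g_I$ are maintained like the digits of a binary counter: two sums of equal level merge into one of the next level. Apart from $P$, the server stores $O(\log(2\kappa))$ vectors.

With equal weights, (2) would be preconditioned minibatch SGD. The only change is that a sum loses weight $1/J$ at each merge.

## 6. Conclusion

Under uncorrelated drift, logarithmic memory attains the statistical rate of perfect memory up to a squared logarithm, while constant-step FedAvg does not. We have not determined whether the factor $\ell^2$ or the additive term $\kappa$ is necessary with small memory. Theorem 4.2 also leaves open the best rate for the realized objective without strong convexity.

## References

Benna, M. K. and Fusi, S. Computational principles of synaptic memory consolidation. *Nature Neuroscience*, 2016.

Beznosikov, A., Samsonov, S., Sheshukova, M., Gasnikov, A., Naumov, A., and Moulines, E. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.

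Dorfman, R. and Levy, K. Y. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. Differential privacy under continual observation. *STOC*, 2010.

Even, M. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.

Guo, Y., Lin, T., and Tang, X. A new analysis framework for federated learning on time-evolving heterogeneous data. 2021a.

Guo, Y., Lin, T., and Tang, X. Towards federated learning on time-evolving heterogeneous data. arXiv:2112.13246, 2021b.

Hazan, E. and Kale, S. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 2014.

Kairouz, P., McMahan, B., Song, S., Thakkar, O., Thakurta, A., and Xu, Z. Practical and private (deep) learning without sampling or shuffling. *ICML*, 2021.

Kavian, M., Sefidgaran, M., Attia El Hili, Y., Tiomoko, M., and Zaidi, A. On the generalization gap of streaming federated learning with Markovian data. arXiv:2610.38686, 2026.

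Koloskova, A., McKenna, R., Charles, Z., Rush, K., and McMahan, B. Gradient descent with linearly correlated noise: theory and applications to differential privacy. *NeurIPS*, 2023.

Luo, L. and Song, P. X.-K. Renewable estimation and incremental inference in generalized linear models with streaming data sets. *JRSS B*, 2020.

Menchoff, D. Sur les séries de fonctions orthogonales. *Fundamenta Mathematicae*, 1923.

Rademacher, H. Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Mathematische Annalen*, 1922.

Sahu, H., Jawanpuria, P., and Sharma, P. FedSEA: achieving benefit of parallelization in federated online learning. arXiv:2604.19336, 2026.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wang, S. and Ji, M. A unified analysis of federated learning with arbitrary client participation. *NeurIPS*, 2022.

Woodworth, B., Patel, K. K., and Srebro, N. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

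Xu, L. and Li, J. Server-proximal aggregation for federated domain-incremental learning under partial participation: task-uniform convergence and backward transfer. arXiv:2601.22274, 2026.

Yin, D., Farajtabar, M., Li, A., Levine, N., and Mott, A. Optimization and generalization of regularization-based continual learning: a loss approximation viewpoint. arXiv:2006.10974, 2020.

Zhang, Y. and Xiao, L. DiSCO: distributed optimization for self-concordant empirical loss. *ICML*, 2015.

## A. Techniques

**Lemma A.1 (Two-point bound; see Tsybakov, 2009, Chapter 2).** *Let two laws of the observations have Kullback–Leibler divergence at most $1/4$. Let $\mathcal L,\mathcal L'$ be nonnegative losses with $\mathcal L+\mathcal L'\ge s$ everywhere. Then every estimator satisfies $\mathbb E\mathcal L(\hat\omega)+\mathbb E'\mathcal L'(\hat\omega)\ge s/2$.*

*Proof.* The sum is at least $s(1-\mathrm{TV})$, and Pinsker's inequality gives $\mathrm{TV}\le1/2$. ∎

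The next lemma hides an arbitrary sequence of matrices inside an uncorrelated one. We abbreviate the index $(t,i)$ by $j$.

**Lemma A.2 (Decorrelation).** *Let $M_1,\dots,M_{NT}$ be symmetric $r\times r$ matrices of norm at most $1$. Choose $k$ with $NT<2^k\le2NT$, and identify the indices $j$ with distinct nonzero elements of $\mathbb F_2^k$. For $d-1\ge2^kr\max\{1,A^{-2}\}$, define the $(d-1)\times(d-1)$ matrices*
$$\tilde M_j=\Big(\bigoplus_{x\in\mathbb F_2^k}(-1)^{x\cdot j}M_j\Big)\oplus0,$$
*whose first block ($x=0$) is $M_j$. Let $a\in\mathbb R^d$ be a unit vector, and let $U$ be a Haar-random isometry from $\mathbb R^{d-1}$ onto $a^\perp$. Then $X_j=U\tilde M_jU^\top$ satisfies*
$$\mathbb EX_j=0,\qquad\mathbb EX_jX_{j'}=0\quad(j\ne j'),\qquad\mathbb EX_j^2\preceq A^2(I-aa^\top).$$

*Proof.* Invariance gives $\mathbb E\,UMU^\top=\frac{\operatorname{tr}M}{d-1}(I-aa^\top)$ for every matrix $M$. Orthogonality of characters gives $\operatorname{tr}\tilde M_j=0$ and $\operatorname{tr}(\tilde M_j\tilde M_{j'})=0$. Finally, $\operatorname{tr}\tilde M_j^2\le2^kr$. ∎

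## B. Convergence rate of CFL-Tree

Write $\|x\|_P^2=x^\top Px$ and $\|g\|_*^2=g^\top P^{-1}g$.

### B.1. A deterministic inequality

**Lemma B.1.** *Let $g_1,\dots,g_n$, $z_1,\dots,z_n$ and $u$ be arbitrary vectors, and define $x_s$ by (2). Let $V_j$ be the sum of $\|z_I\|_*^2$ over the dyadic intervals $I$ of level $j$. Then*
$$\sum_{s=1}^n\langle g_s-z_s,x_s-u\rangle\le4\|x_1-u\|_P^2+\frac14\sum_{s=1}^n\|g_s\|_*^2+\frac J2\sum_{j=0}^JV_j .$$

*Proof.* Let $E_j$ be the sum of $\|g_I\|_*^2$ over level $j$. Let $\mathcal P_j$ be the set of pairs $(I,I')$ that are the left and right halves of a dyadic interval of level $j+1$. An interval $I$ belongs to $\mathcal B(s)$ exactly when it is such a left half and $s\in I'$. So for any vectors $y_s$,
$$\sum_s\langle y_s,x_s-x_1\rangle=-\frac14\sum_{j=0}^{J-1}p_j\sum_{(I,I')\in\mathcal P_j}\langle y_{I'},P^{-1}g_I\rangle.\tag{3}$$

For $y=g$, the inner sum equals $(E_{j+1}-E_j)/2$. We sum by parts, using $p_0=2-1/J$, $p_{j-1}-p_j=1/J$ and $p_{J-1}=1$:
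$$\sum_s\langle g_s,x_s-x_1\rangle=\frac14E_0-\frac1{8J}\sum_{j=0}^{J-1}E_j-\frac18E_J.\tag{4}$$

For $y=-z$, we use $p_j\le2$, Cauchy–Schwarz and Young's inequality:
$$-\sum_s\langle z_s,x_s-x_1\rangle\le\frac12\sum_{j=0}^{J-1}\sqrt{E_jV_j}\le\sum_{j=0}^{J-1}\Big(\frac{E_j}{8J}+\frac J2V_j\Big).\tag{5}$$

Young's inequality also gives
$$\langle g_{[n]}-z_{[n]},x_1-u\rangle\le\frac18E_J+\frac18V_J+4\|x_1-u\|_P^2.\tag{6}$$
Adding (4), (5) and (6) proves the lemma. ∎

The fading weights produce a negative term at every level of (4). These terms absorb any dependence between the drift and the iterates in (5).

### B.2. Proof of Theorem 4.1

Let $f^\lambda=f+\frac\lambda2\|\cdot-\omega_0\|^2$, and let $u$ be its minimizer. The point $u$ is deterministic. It satisfies $\|u-\omega_0\|\le F$ and $\nabla f(u)=\lambda(\omega_0-u)$. Hence (1) holds at $u$ with
$$S^2=(\zeta^2+\beta^2\lambda^2F^2)/N .$$

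**Geometry.** Every $H\in\mathcal H+\lambda I$ satisfies $H\succeq mI$ and $H\preceq P\preceq H+2\tau I$. Therefore
$$\frac1\kappa P\preceq H\preceq P,\qquad\frac{m\kappa}2I\preceq P\preceq(2L+\lambda)I.\tag{7}$$
These bounds hold for every realization of $P$.

**One epoch.** Fix epoch $k$. Let $\phi_s$ be the average of the regularized local objectives in the $b_k$ rounds spent at $x_s$. Put
$$e_s=x_s-u,\qquad h_s=\nabla\phi_s(x_s)-\nabla\phi_s(u),\qquad z_s=g_s-h_s .$$
Integrating the Hessian along the segment gives $h_s=H_se_s$ with $H_s\in\mathcal H+\lambda I$. By (7),
$$\langle h_s,e_s\rangle\ge\max\big\{\|h_s\|_*^2,\ \kappa^{-1}\|e_s\|_P^2,\ m\|e_s\|^2\big\}.\tag{8}$$
In particular, $\|g_s\|_*^2\le2\langle h_s,e_s\rangle+2\|z_s\|_*^2$. Substituting this into Lemma B.1 and rearranging gives
$$\sum_s\langle h_s,e_s\rangle\le8\|e_1\|_P^2+(J+1)\sum_{j=0}^JV_j.\tag{9}$$

Since $\nabla f^\lambda(u)=0$, the vector $z_s$ is the average of $\nabla f_t(u)-\nabla f(u)+\bar\nu_t$ over its $b_k$ rounds. So (1) gives $\mathbb E\|z_I\|^2\le S^2|I|/b_k$. Together with (7), this yields
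$$\mathbb EV_j\le\frac{2nS^2}{m\kappa b_k}.\tag{10}$$

**Recursion.** Let $\Lambda_k=\frac1n\sum_s\mathbb E\langle h_s,e_s\rangle$ in epoch $k$, and let $\Lambda_0=(2L+\lambda)F^2/\kappa$. By (7), (8) and Jensen's inequality, epoch $k$ starts with $\mathbb E\|e_1\|_P^2\le\kappa\Lambda_{k-1}$. We have $32\kappa\le n<64\kappa$ and $J+1\le\ell=\log_2(128\kappa)$. Thus (9) and (10) give
$$\Lambda_k\le\frac14\Lambda_{k-1}+\frac{128\ell^2S^2}{mnb_k}.$$
Since $b_k\le2b_{k-1}$, induction gives
$$\Lambda_k\le4^{-k}\Lambda_0+\frac{256\ell^2S^2}{mnb_k}.\tag{11}$$

Now let $k$ be the last completed epoch. Since $T\ge2n$, we have $k\ge k_0\ge T/(4n)$. The next epoch does not fit, so $nk_0+4nb_k>T$ and hence $nb_k>T/8$. Therefore
$$\Lambda_k\le\frac{(2L+\lambda)F^2}{\kappa}e^{-T/(256\kappa)}+\frac{2^{11}\ell^2S^2}{mT}.\tag{12}$$

**Parts (a) and (b).** By (8), Jensen's inequality and $\nabla^2f^\lambda\preceq P$,
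$$\mathbb E\|\hat\omega-u\|^2\le\frac{\Lambda_k}m,\qquad\mathbb Ef^\lambda(\hat\omega)-f^\lambda(u)\le\frac12\mathbb E\|\hat\omega-u\|_P^2\le\frac{\kappa\Lambda_k}2 .$$
For $\lambda=0$, this is (a). For $\mu=0$ and $\lambda=\varepsilon/F^2$, we have
$$f(\hat\omega)-f^\star\le f^\lambda(\hat\omega)-f^\lambda(u)+\frac\varepsilon2,\qquad\frac{S^2}{m\varepsilon}=\frac{\zeta^2F^2}{N\varepsilon^2}+\frac{\beta^2}N .$$
Choosing $T$ in (12) so that $\kappa\Lambda_k\le\varepsilon$ proves (b).

**Part (c).** The point $x_s$ is determined before its rounds begin. Conditional unbiasedness therefore gives
$$\mathbb E\langle h_s,e_s\rangle=\mathbb E\langle\nabla f^\lambda(x_s),x_s-u\rangle\ge\mathbb Ef^\lambda(x_s)-f^\lambda(u).$$
Hence $\mathbb Ef^\lambda(\hat\omega)-f^\lambda(u)\le\Lambda_k$, and (12) proves (c). ∎

### B.3. Proof of Theorem 4.2

Here $\lambda=0$, $S^2=\zeta^2/N$ and $b_k=2^{k-1}$. The first $T$ rounds meet at most $\log_2(2T)$ epochs. Summing (8) and (11) over these whole epochs gives
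$$\sum_{t\le T}\mathbb E\|\omega_t-\omega^\star\|^2\le\sum_k\frac{nb_k\Lambda_k}\mu\le\frac{64LF^2}\mu+\frac{256\ell^2S^2\log_2(2T)}{\mu^2}.$$
Strong convexity and (1) give
$$\mathbb E\|\bar\omega_T-\omega^\star\|^2\le\mu^{-2}\,\mathbb E\|\nabla\bar f_T(\omega^\star)\|^2\le\frac{S^2}{\mu^2T}.$$

The averaged surrogate is $\mu$-strongly convex. By Taylor's theorem, its gradient at $\bar\omega_T$ differs from $\nabla\bar f_T(\bar\omega_T)=0$ by at most $\frac Q{2T}\sum_t\|\omega_t-\bar\omega_T\|^2$. Hence
$$\|\tilde\omega_T-\bar\omega_T\|\le\frac Q{\mu T}\sum_{t\le T}\big(\|\omega_t-\omega^\star\|^2+\|\bar\omega_T-\omega^\star\|^2\big).$$
Taking expectations proves the first claim. Markov's inequality and $L$-smoothness prove the second. ∎

## C. Lower bounds

Both constructions start at $\omega_0=0$. In the notation of Lemma A.2, they use
$$f_j(\omega)=\frac12\omega^\top\Big(\mu I+\frac\tau2U(I+\tilde M_j)U^\top\Big)\omega-\langle\mu Fa-z_j,\omega\rangle,\tag{13}$$
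where the $z_j$ are centered random vectors. For $t>T$ we set $f_{t,i}=f$.

All Hessians lie between $\mu I$ and $(\mu+\tau)I$, so Assumptions 1 and 4 hold. Write $\omega_\perp=(I-aa^\top)\omega$. Then $\omega^\star=Fa$ and
$$f(\omega)-f^\star=\mathcal L_a(\omega):=\frac\mu2\|\omega-Fa\|^2+\frac\tau4\|\omega_\perp\|^2.\tag{14}$$

The drift is $\frac\tau2X_j\omega+z_j$. By Lemma A.2, the first summands are centered and uncorrelated, with second moment at most
$$A^2\frac{\tau^2}4\|\omega_\perp\|^2\le A^2\|\nabla f(\omega)\|^2 .$$
We count them as round drift. To verify Assumption 3, it remains in each case to check the $z_j$ and the cross terms.

### C.1. Proof of Theorem 4.3

**The instance.** We may assume $\zeta>0$. Take $r=1$ and $M_j=-1$. Let $v$ be the first column of $U$, and let $W=\operatorname{span}(a,v)$.

Given $U$, draw the $z_j$ independently from the centered isotropic Gaussian on $W$ with second moment $D^2$. In S1, add to each an independent vector of the same kind with second moment $G^2$, counted as client drift. Draw the gradient noises in the same way, with second moment $\sigma^2$. All these vectors are centered and independent given $U$, so Assumptions 2 and 3 hold for each fixed $a$.

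**Two indistinguishable instances.** Draw $a$ uniformly from the sphere, so that $O=[a,U]$ is a Haar orthogonal matrix. Obtain $O'=[a',U']$ by rotating its first two columns through the angle
$$\varphi=\min\Big\{1,\frac{\zeta}{2\mu F\sqrt{NT}}\Big\}.$$
Then $O'$ is also Haar distributed. The matrix $I+\tilde M_j$ is diagonal with first entry zero. Hence $O$ and $O'$ give the same Hessians and the same plane $W$.

Condition on $O$. Each stochastic gradient is a known linear function of the query point, plus $-\mu Fa+z_j+\nu_{j,k}$. For each $j$, the mean of these $K$ vectors is sufficient for the shift, and it has variance $\zeta^2/2$ in each coordinate of $W$. The divergence between the observations under $O$ and $O'$ is therefore at most
$$\frac{NT\mu^2F^2\|a-a'\|^2}{\zeta^2}\le\frac14 .$$

**Separation of the losses.** The first term of (14) always gives $\mathcal L_a+\mathcal L_{a'}\ge\mu F^2\sin^2(\varphi/2)$. We distinguish two cases.

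- If the projection of $\omega$ on $W$ has norm at most $F/2$, then $\mathcal L_a(\omega)\ge\mu F^2/8$.
- Otherwise, the second terms of the two losses sum to at least $\tau F^2(1-\cos\varphi)/16$. This holds because the least eigenvalue of $2I-aa^\top-a'a'^\top$ is $1-\cos\varphi$.

In both cases,
$$\mathcal L_a+\mathcal L_{a'}\ge c\min\{\mu F^2,(\mu+\tau)F^2\varphi^2\}.$$
Apply Lemma A.1 and average over $O$. Since $O$ and $O'$ have the same law, the claimed bound holds on average over $a$, and hence for some fixed $a$. ∎

**Remark C.1 (Pairwise independence).** Suppose $A\ge1$ and $F\ge D/\mu$. Choose $k$ with $NT\le4^k<4NT$. Evaluate a uniformly random affine map $\mathbb F_4^k\to\mathbb F_4$ at $NT$ distinct points, and read the values as pairs $(c_j,s_j)\in\{0,1\}\times\{\pm1\}$. These pairs are uniform and pairwise independent. In one dimension, let
$$f_j'(\omega)=(\mu+\tau c_j)(\omega-\omega^\star)+Ds_j,\qquad f_j(0)=0,\qquad\omega^\star=\pm D/\mu .$$
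Assumptions 1–4 hold. Under either sign, with probability at least $1/(16NT)$ all the $f_j$ equal $\mu\omega^2/2$. So every algorithm has expected error at least $(\mu+\tau/2)D^2/(32\mu^2NT)$ under one of the two signs.

### C.2. Proof of Theorem 4.4

Decreasing $L$ preserves the step-size condition, so we may assume $L=\mu+\tau\ge40\mu$. We first build a deterministic sequence of quadratics on which FedAvg develops a lasting bias. We then embed it in (13).

**Step 1: steering one round.** Suppose all clients hold $\frac12e^\top He+\langle z,e\rangle$. One round of FedAvg maps $e$ to $e-\psi(H)(He+z)$, where
$$\psi(x)=\eta_g\eta_l\sum_{k=0}^{K-1}(1-\eta_lx)^k .$$
Put $\eta=\psi(\mu)\le1/L$ and $\theta_x=\psi(x)/\eta$. Since $K\eta_lL\le1$, Bernoulli's inequality gives $\theta_x\in[1/2,1]$ for $x\in[\mu,L]$.

We claim that if a vector $q$ satisfies
$$\langle q,z\rangle\le0,\qquad\|q\|^2\le\frac L4\langle q,e\rangle,\tag{15}$$
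then some $H$ with $\mu I\preceq H\preceq LI$ produces the update
$$e\mapsto e-\eta(\mu e+z+q).\tag{16}$$
For $q=0$, take $H=\mu I$. Otherwise, let $\Pi$ be the orthogonal projection onto $q$, and take $H=\mu I+(x-\mu)\Pi$. The update is then
$$e-\eta\big(\mu e+z+\Pi y_x\big),\qquad y_x=(\theta_xx-\mu)e-(1-\theta_x)z .$$
We have $y_\mu=0$, and (15) gives $\langle q,y_L\rangle\ge\|q\|^2$. By continuity, $\Pi y_x=q$ for some $x\in[\mu,L]$. This proves the claim.

**Step 2: a slowly turning drift.** Let $w,o_1,o_2,\dots$ be an orthonormal basis of $\mathbb R^r$, with $r=T+3$. Put
$$R=\Big\lceil\frac{40}{\eta\sqrt{\mu L}}\Big\rceil,\qquad\gamma^2=\frac{D^2}{3NR}.$$
Let $u_t=o_1$ for $t\le R$. For $k\ge1$ and $0\le s<R$, let
$$u_{kR+s+1}=\cos\Big(\frac{\pi s}{2R}\Big)o_k+\sin\Big(\frac{\pi s}{2R}\Big)o_{k+1}.$$
Then $\|u_{t+1}-u_t\|\le\eta\sqrt{\mu L}/25$. Also, each $u_t$ is orthogonal to all but at most $3R$ members of the sequence.

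Round $t$ uses the linear term $z=\gamma u_t$, starting from $e_1=0$. We steer the iterates so that $e_t=\alpha_tw-\rho_tu_t$.

For $t\le R$, take $q_t=0$. Then $\alpha_{R+1}=0$ and
$$\frac\gamma\mu\ge\rho_{R+1}=\frac\gamma\mu\big(1-(1-\eta\mu)^R\big)\ge\frac\gamma{2\mu}\min\{1,\eta\mu R\}\ge\frac{20\gamma}L .$$
For $t>R$, define
$$\alpha_{t+1}=(1-\eta\mu)\alpha_t+\frac{\eta\gamma}4,\qquad\rho_{t+1}=(1-\eta\mu)\rho_t+\frac{\eta\gamma}2,$$
$$q_t=-\frac\gamma2u_t-\frac\gamma4w+\frac{\rho_{t+1}}\eta(u_{t+1}-u_t).$$
Substitution shows that (16) maps $e_t$ to $e_{t+1}$. By induction, for $t>R$,
$$0\le\alpha_t\le\rho_t,\qquad20\gamma/L\le\rho_t\le\gamma/\mu,\qquad\rho_{t+1}\le2\rho_t .$$

We now check (15). Since $\langle u_{t+1}-u_t,u_t\rangle\le0$, we have $\langle q_t,u_t\rangle\le0$ and
$$\langle q_t,e_t\rangle\ge\frac{\gamma\rho_t}2-\frac{\gamma\alpha_t}4\ge\frac{\gamma\rho_t}4 .$$
Moreover,
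$$\|q_t\|^2\le\frac58\gamma^2+\frac{2\rho_{t+1}^2\mu L}{625}\le\Big(\frac1{32}+\frac4{625}\Big)L\gamma\rho_t\le\frac L4\langle q_t,e_t\rangle .$$
So Step 1 provides deterministic matrices $H_t$ that realize this trajectory.

**Step 3: embedding.** Apply Lemma A.2 to $M_{t,i}=\frac2\tau(H_t-\mu I)-I$, with a zero block of size at least $NT$.

The Gram matrix of the $NT$ vectors $(\gamma u_t)_{t,i}$ has absolute row sums at most $3NR\gamma^2=D^2$. Subtracting it from $D^2I$ therefore leaves the Gram matrix of some vectors $y_{t,i}$, which we place in the zero block. Set
$$z_{t,i}=U(\gamma u_t,0,y_{t,i}).$$
These vectors are mutually orthogonal and have norm $D$. Both $z_j$ and $\langle X_j\omega,z_{j'}\rangle$ are odd in $U$, so they have mean zero. Hence (13) satisfies Assumption 3 with $\delta=0$.

In the basis $[a,U]$, the dynamics of FedAvg decouple across blocks. The first block of $U^\top\omega_t$ equals $e_t$. The error along $a$ is $F(1-\eta\mu)^{t-1}$.

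**Step 4: the error.** If $\eta\mu T<16$, then every iterate, and hence $\hat\omega$, has error at least $e^{-32}F$ along $a$. By (14), $f(\hat\omega)-f^\star\ge c\mu F^2$.

Suppose instead that $\eta\mu T\ge16$. We have $R+1\le42/(\eta\sqrt{\mu L})\le7/(\eta\mu)$. So for every $t\ge T/2$,
$$\alpha_t=\frac\gamma{4\mu}\big(1-(1-\eta\mu)^{t-R-1}\big)\ge\frac\gamma{8\mu}.$$
These iterates carry at least half of the averaging weight, and all $\alpha_t$ are nonnegative. Thus $\|\hat\omega_\perp\|\ge\gamma/(16\mu)$. Finally,
$$\gamma^2\ge\frac{D^2\eta\sqrt{\mu L}}{123N}\ge\frac{16D^2\sqrt{L/\mu}}{123NT}.$$
By (14) and $\kappa\le2L/\mu$,
$$f(\hat\omega)-f^\star\ge\frac L4\|\hat\omega_\perp\|^2\ge c\,\frac{\kappa^{3/2}D^2}{\mu NT}.\qquad∎$$
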